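# A Short Proof of Convergence of the EM Algorithm for Emission Tomography

Claude

*Autonomous unpublished manuscript*

*Abstract*—The usual analyses of the EM algorithm for emission tomography give one argument to show that the likelihood increases and a second to show that the estimates converge. We obtain both facts from a single inequality, proved by one application of $\log t\le t-1$.

The model is that of Shepp and Vardi, with finitely many boxes and detector tubes, a known transition matrix, and Poisson counts that are possible under the model. We prove their theorem in full. From any strictly positive initial estimate, the iterates are nonnegative and have the observed total count, the likelihood rises strictly unless it is already maximal, and the whole sequence converges to a maximizer of the concave log-likelihood. The maximizer need not be unique or positive. The inequality is a weakened form of a known one. The simplification lies in its direct proof and in the observation that it already contains the increase of the likelihood.

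## I. INTRODUCTION

Emission tomography seeks to recover the distribution of a radioactive tracer from photon counts recorded outside the body. In the model of Shepp and Vardi [1], box $b=1,\dots,B$ has an unknown emission rate $\lambda(b)\ge0$. An emission in $b$ is recorded in tube $d=1,\dots,D$ with known probability $p(b,d)$, normalized as in [1] so that $\sum_d p(b,d)=1$. The tube counts $n^*(d)$ are independent Poisson variables with means

$$\lambda^*(d)=\sum_{b}\lambda(b)p(b,d).\tag{1.1}$$

Write $|\lambda|=\sum_b\lambda(b)$ and $N=\sum_d n^*(d)$, and let $0^0=1$. The likelihood of the observed counts is

$$L(\lambda)=\prod_{d=1}^D e^{-\lambda^*(d)}\frac{\lambda^*(d)^{n^*(d)}}{n^*(d)!}
=c\,e^{-|\lambda|}\prod_d\lambda^*(d)^{n^*(d)},\tag{1.2}$$

where $c>0$ does not depend on $\lambda$. Empty tubes contribute nothing to the last product, so *from now on $d$ runs only over tubes with $n^*(d)>0$*. We assume that each such tube has $p(b,d)>0$ for some $b$, since otherwise the data could not have occurred.

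The EM algorithm [2] for this model starts from any $\lambda^0$ with all $\lambda^0(b)>0$ and sets $\lambda^{k+1}=T\lambda^k$, where

$$T\lambda(b)=\lambda(b)\,g_\lambda(b),\qquad g_\lambda(b)=\sum_d\frac{n^*(d)p(b,d)}{\lambda^*(d)}.\tag{1.3}$$

The theorem of [1] states that this iteration is well defined and that the following hold.

1) *For $k\ge1$, we have $\lambda^k\ge0$ and $|\lambda^k|=N$.*

2) *The function $l=\log L$, with values in $[-\infty,\infty)$, is concave on $\lambda\ge0$.*

3) *We have $L(\lambda^{k+1})>L(\lambda^k)$ unless $\lambda^k$ maximizes $L$, in which case $\lambda^{k+1}=\lambda^k$.*

4) *The sequence $\lambda^k$ converges to a limit $\lambda^\infty$ which maximizes $L$ over all $\lambda\ge0$.*

The difficulty is in 4), because $T$ may have infinitely many fixed points, not all of them maximizers. The argument in [1, Appendix I] checks the Kuhn–Tucker conditions at a limit of the sequence and appeals to a theorem of Zangwill [3], which concerns only limits of subsequences. Complete proofs came from Csiszár and Tusnády [4] and from Vardi, Shepp, and Kaufman [5]. Later ones include those of Iusem [6] and Byrne [7]. The shortest we know are due to Byrne and Lee [8, Section 11] and to Zhao [9, Section 2]. Each of these two establishes an ascent inequality, which goes back to Cover [10], and then a second inequality which controls the Kullback–Leibler divergence between a suitable point and the iterates.

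We show that one inequality is enough. It is a weakened form of [8, (11.6)], and in Section II we prove it directly, along with 1) and 2). In Section III we deduce 3) and 4) by three substitutions. No result of [1]–[10] is used. The only tools are the Bolzano–Weierstrass theorem and

$$\log t\le t-1\quad(t>0),\qquad\text{with equality only at }t=1.\tag{1.4}$$

Appendix I, which is not needed for the proof, sets out what is borrowed from earlier work and what is saved.

## II. COMPARISON OF $L(\mu)$ WITH $L(\lambda)$

Statement 2) can be read off from (1.2), since $l$ is an affine function plus a positive combination of logarithms of linear functions.

Call a vector $\mu\ge0$ *admissible* if $L(\mu)>0$, that is, if $\mu^*(d)>0$ for all $d$. The initial estimate is admissible, and $T$ is defined and continuous on the admissible vectors. For admissible $\mu$, share out the count in each tube among the boxes by setting

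$$w(b,d)=\mu(b)\frac{n^*(d)p(b,d)}{\mu^*(d)},\qquad\text{so that}\qquad
\sum_b w(b,d)=n^*(d),\quad\sum_d w(b,d)=T\mu(b).\tag{2.1}$$

Thus $T\mu\ge0$ and $|T\mu|=N$. For each $d$ some $w(b,d)$ is positive, and then $T\mu(b)p(b,d)>0$. Hence $T\mu$ is again admissible, the iteration is well defined, and 1) holds.

Now consider

$$M_\mu(\lambda)=e^{-|\lambda|}\prod_b\lambda(b)^{T\mu(b)},\qquad\lambda\ge0.\tag{2.2}$$

This has the form of the likelihood we would use if the box counts had been observed and were equal to $T\mu(b)$. For $u\ge0$, the function $e^{-x}x^u$ of $x\ge0$ is largest at $x=u$ and nowhere else. This is clear for $u=0$, and for $u>0$ it is (1.4) with $t=x/u$. Therefore

$$M_\mu\text{ is continuous, and attains its positive maximum at }T\mu\text{ alone.}\tag{2.3}$$

We claim that, for all admissible $\lambda$ and $\mu$,

$$\boxed{\;M_\mu(T\lambda)\;\ge\;\frac{L(\mu)}{L(\lambda)}\,M_\mu(\lambda)\;}\tag{2.4}$$

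*and that the inequality is strict if $M_\mu(\lambda)>0$ and $T\mu\ne\mu$.*

To prove this, fix a box $b$ with $T\mu(b)>0$. Then some $p(b,d)$ is positive, so $g_\lambda(b)>0$. By (1.4), (2.1), and the definition of $g_\lambda$,

$$\sum_d w(b,d)\log\frac{\mu^*(d)}{\lambda^*(d)\,g_\lambda(b)}
\;\le\;\frac{\mu(b)}{g_\lambda(b)}\sum_d\frac{n^*(d)p(b,d)}{\lambda^*(d)}-\sum_d w(b,d)
\;=\;\mu(b)-T\mu(b).\tag{2.5}$$

Equality requires every logarithm of positive weight to vanish, and so it forces $\mu(b)=T\mu(b)$. For a box with $T\mu(b)=0$, all the weights vanish and we read (2.5) as $0\le\mu(b)-T\mu(b)$, which has the same condition for equality.

Summing (2.5) over $b$ with the help of (2.1), and exponentiating, gives

$$\prod_d\left(\frac{\mu^*(d)}{\lambda^*(d)}\right)^{n^*(d)}\le\; e^{|\mu|-N}\prod_b g_\lambda(b)^{T\mu(b)},\tag{2.6}$$

with strict inequality if $T\mu\ne\mu$. Multiply by $e^{|\lambda|-|\mu|}M_\mu(\lambda)$. By (1.2), the left side becomes $M_\mu(\lambda)L(\mu)/L(\lambda)$. The right side becomes $e^{-N}\prod_b[\lambda(b)g_\lambda(b)]^{T\mu(b)}$, which is $M_\mu(T\lambda)$. This proves the claim.

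## III. CHOICE OF $\mu$

Which $\mu$ should be compared with the current estimate in (2.4)? We take in turn its predecessor, a cluster point of the sequence, and a supposed improvement on the limit.

*The likelihood increases.* Let $\mu$ be admissible with $T\mu\ne\mu$, and put $\lambda=T\mu$. This $\lambda$ maximizes $M_\mu$, so the strict form of (2.4) gives $L(\mu)/L(\lambda)<M_\mu(T\lambda)/M_\mu(\lambda)\le1$. Thus

$$L(T\mu)>L(\mu)\quad\text{unless}\quad T\mu=\mu.\tag{3.1}$$

In particular, $L(\lambda^k)$ is nondecreasing.

*The estimates converge.* By 1) the sequence is bounded, so some subsequence $\lambda^{k_j}$ has a limit $\mu$. Since $L$ is continuous, $L(\mu)\ge L(\lambda^k)>0$ for every $k$. Hence $\mu$ is admissible, and by (2.4) the numbers $M_\mu(\lambda^k)$ are nondecreasing in $k$. Since $\lambda^{k_j+1}=T\lambda^{k_j}\to T\mu$, their limit is $M_\mu(T\mu)$. Every cluster point of $\lambda^k$ therefore maximizes $M_\mu$, and by (2.3) it equals $T\mu$. A bounded sequence with only one cluster point converges. We call the limit $\lambda^\infty$.

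*The limit is a maximizer.* Suppose some $\mu\ge0$ had $\rho=L(\mu)/L(\lambda^\infty)>1$. Then $\mu$ is admissible, and since $L(\lambda^k)\le L(\lambda^\infty)$, repeated use of (2.4) gives

$$M_\mu(\lambda^k)\ge\rho^kM_\mu(\lambda^0).\tag{3.2}$$

Here $M_\mu(\lambda^0)>0$, because every $\lambda^0(b)$ is positive. So $M_\mu$ would be unbounded, contrary to (2.3). This proves 4).

Finally, a maximizer is fixed by $T$, by (3.1). Conversely, an iterate fixed by $T$ equals $\lambda^\infty$ and so is a maximizer. Thus (3.1) gives 3), and the proof is complete.

## APPENDIX I

This appendix compares the argument with those of [8] and [9]. Let

$$K(u,\lambda)=\sum_b\left[u(b)\log\frac{u(b)}{\lambda(b)}-u(b)+\lambda(b)\right]$$

be the Kullback–Leibler divergence, with the usual conventions at zero. Then $K(T\mu,\lambda)=\log M_\mu(T\mu)-\log M_\mu(\lambda)$, so along the iterates (2.4) says

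$$K(T\mu,\lambda^k)-K(T\mu,\lambda^{k+1})\ge l(\mu)-l(\lambda^k).\tag{A1}$$

The use of such an inequality to pass from a subsequence to the whole sequence, and to identify the limiting likelihood, goes back at least to [4]. The second and third steps of Section III follow that pattern.

The closest earlier work is that of Byrne and Lee. Their inequality [8, (11.6)] is (A1) with the further term $K(T\mu,\mu)\ge0$ on the right, and they too apply it at a cluster point. They derive it from two Pythagorean identities for divergences between $B\times D$ arrays, together with a log-sum inequality [8, (11.3)–(11.5)]. They obtain the increase of the likelihood separately [8, (11.10)]. Once the further term is given up, the single line (2.5) replaces the two identities and the log-sum inequality, and the substitution $\lambda=T\mu$ replaces the separate ascent argument.

Zhao [9, Section 2] first reduces the problem to the simplex and then uses three lemmas:

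- the Kuhn–Tucker conditions at a maximizer;
- Cover's ascent inequality, proved by Jensen's inequality over the boxes;
- the case of (A1) in which $\mu$ is a maximizer, proved from the first lemma by Jensen's inequality over the tubes.

He concludes with Pinsker's inequality. Our (2.5) is a calculation of about the size of his third lemma alone. Because it holds for every admissible $\mu$, the other two lemmas are no longer needed. We also need no reduction to the simplex, and the existence of a maximizer comes out as a conclusion.

Deducing monotonicity from a comparison inequality is a familiar device for mirror descent, where one sets the comparison point equal to the current point (see, for example, [11, Lemma 3]). In (2.4) that choice makes $L$ cancel. The useful choice is the preceding point.

*Remark:* The weakening does not lose the known rate of convergence. If $\mu$ is a maximizer, then $T\mu=\mu$ by (3.1). Summing (A1) over the first $k+1$ steps and using the monotonicity of $l(\lambda^k)$ gives

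$$l(\mu)-l(\lambda^k)\le\frac{K(\mu,\lambda^0)}{k+1},\tag{A2}$$

which is the bound of [9, Theorem 1(i)].
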